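# ON THE SIZE OF TEST SETS FOR BLOCK DESIGNS

Claude

*Autonomous unpublished manuscript*

Graver's universal test sets grew out of integer programs whose feasible points are block designs. He proved that these sets are finite. We determine how large they must be for $t$-designs with repeated blocks allowed, where $t$ and the block size $k$ are fixed, $1\le t<k$ and $k\ge3$.

Every integral test set at the origin contains all indecomposable $t$-$(v,k,\lambda)$ designs, and Hadamard's inequality gives $\lambda\le\binom vk\binom kt^{\binom vt/2}$ for such designs. We prove that, for large $v$, *every* $\lambda\le\exp(\gamma\binom vt)$ satisfying the divisibility conditions is the index of an indecomposable design, where $\gamma>0$ depends only on $t$ and $k$. For fixed $t$ and $k\to\infty$ one may take $\gamma=(\frac12-o(1))\log\binom kt$, so that Hadamard's exponent is asymptotically exact. The universal integral test set has $\exp\Theta(v^{t+k})$ members, while its linear counterpart has $\exp O(v^t\log v)$.

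## 0. Introduction

Graver [8] attaches two finite sets to a system of linear constraints. The set $M$ of minimal vectors supplies test sets for the linear program, and the set $I$ of indecomposable vectors does the same for the integer program. He closes by asking for smaller test sets, by suggesting that $I$ be compared with $M$ to measure the cost of integrality, and by tracing the whole theory to the study of combinatorial designs. We take up the first two matters in the setting of the third.

A design is indecomposable if it contains no design of smaller positive index on the same points. No integral test set at the empty design can omit one of these. We therefore ask which indices they have, and how many of them there are.

Triple systems, the case $t=2$, $k=3$, will serve as our example. Here a design of index $\lambda$ is a list of triples from $v$ points which covers each pair $\lambda$ times. Archdeacon and Dinitz [3] found indecomposable triple systems of every index; theirs have no repeated triples, and so need more than $\lambda$ points. We shall see that, with repetition, the least number of points is $\Theta(\sqrt{\log\lambda})$.

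Section 1 contains the upper bounds and the statement of the main theorem. In Section 2 we build a minimal vector with a prescribed least entry, using as many points as we please. In Section 3 we fold it onto $v$ points and obtain an indecomposable design by one maximal step along it. In Section 4 we make the construction efficient enough to meet the exponent of the upper bound as $k$ grows. Earlier work and borrowed ideas are discussed in Section 5.

## 1. Notation and definitions

We use the following notation. Implied constants may depend on $t$ and $k$ unless we say otherwise.

$t,k$: integers with $1\le t<k$ and $k\ge3$.

$[v]$: the set $\{1,\dots,v\}$.

$K,N,n$: the numbers $\binom kt$, $\binom vt$, $\binom vk$. Note that $K\ge3$.

*block*: a set of $k$ points.

*vector*: a rational function on blocks, with finite support. A family of blocks is identified with its indicator vector.

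$\partial x$: the function on $t$-sets given by $\partial x(T)=\sum_{B\supseteq T}x(B)$.

*shadow* of $x$: the $t$-sets contained in blocks of $\operatorname{supp}x$.

*trade*: a vector $x$ with $\partial x=0$.

*packing*: a family of blocks no two of which share a $t$-set.

$V$: the space of vectors $x$ on $[v]$ for which $\partial x$ is constant on the $t$-subsets of $[v]$. The constant is the *index* of $x$.

**1.1. Definition.** A *design* is a nonnegative integral vector of $V$. A design of index 1 is a *Steiner system*. A positive integer $\lambda$ is *admissible* if $\binom{k-i}{t-i}$ divides $\lambda\binom{v-i}{t-i}$ for $0\le i<t$.

The index of a nonzero design is admissible. The admissible numbers are the multiples of some $\lambda_0$, and $\lambda_0$ divides $k!$. If $v\equiv k\pmod{k!}$, then $\lambda_0=1$.

We apply the definitions of [8] to the program $x\in V$, $x\ge0$.

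**1.2. Definition.** An integral vector $w\ne0$ of $V$ is *minimal* if its entries are coprime and every vector of $V$ supported in $\operatorname{supp}w$ is a multiple of $w$. It is *indecomposable* if no other integral vector $u\neq0$ of $V$ has each $u(B)$ between $0$ and $w(B)$. These vectors form the sets $M$ and $I$, and the designs among them form $M_0$ and $I_0$. Minimal trades are defined in the same way within the space of trades.

An *integral test set* for a feasible integral point $x$ is a finite set of integral feasible directions at $x$ such that $y-x$ is a nonnegative integral combination of them for every feasible integral $y$ [8, Definition 2.1].

**1.3. Proposition.** *Every integral test set for $0$ contains $I_0$.*

**Proof.** The members of such a set are designs. If $y\in I_0$ is a sum of designs, each summand is $0$ or $y$. ∎

The next result is the finiteness proof of [8] with the usual determinant estimate inserted.

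**1.4. Proposition.** *An indecomposable design has index at most $nK^{N/2}$. Furthermore, $\log|M|=O(v^t\log v)$ and $\log|I|=O(v^{t+k})$.*

**Proof.** The matrix of $\partial$ has $N$ rows and $K$ ones in each column. By Hadamard's inequality its minors are at most $K^{N/2}$ in absolute value.

Let $w\in M$ have index $\lambda$. If $\lambda=0$, the columns in its support are minimally dependent, and Cramer's rule bounds its entries by $K^{N/2}$. If $\lambda\ne0$, these columns are independent, so $Aw=\lambda\mathbf 1$ for a nonsingular submatrix $A$ on these columns. Then $\operatorname{adj}(A)\mathbf 1=(\det A/\lambda)w$, and $\det A/\lambda$ is an integer since $w$ has coprime entries. In both cases $|\lambda|\le K^{N/2}$, the entries are at most $NK^{N/2}$ in absolute value, and $|\operatorname{supp}w|\le N+1$. Hence $|M|\le2(n+1)^{N+1}$.

By [8, Theorem 3.12] and Carathéodory's theorem, each $w\in I$ is a positive combination of at most $n$ minimal vectors whose nonzero entries agree in sign with those of $w$. No coefficient exceeds 1, since $w$ is indecomposable. This bounds the index and gives $|I|\le(2nNK^{N/2}+1)^n$. ∎

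**1.5. Theorem.** *There is a constant $\gamma=\gamma(t,k)>0$ such that, for all sufficiently large $v$:*

(1) *every admissible $\lambda\le e^{\gamma N}$ is the index of an indecomposable design on $v$ points;*

(2) *if $\lambda_0=1$, these designs may be taken to be minimal;*

(3) *$\log|I_0|$ and $\log|I|$ are both $\Theta(v^{t+k})$.*

*Moreover, given $t$ and $0<\varepsilon<\frac12$, one may take $\gamma=(\frac12-\varepsilon)\log K$ whenever $k\ge k_0(t,\varepsilon)$.*

By Proposition 1.4, $\gamma$ can never exceed $\frac12\log K$.

## 2. Links and networks

In this section points are drawn from an unlimited supply. A block is called positive or negative according to the sign of its entry.

**2.1. Definition.** A trade is *clean* if its negative blocks form a packing. A *multiplier* is a minimal clean trade $\mu$ together with two blocks $P,Q$ whose entries $a=\mu(P)$ and $b=\mu(Q)$ satisfy $0<a<b$. Its *ratio* is $\rho=b/a$, and its *size* $f$ is the number of $t$-sets in its shadow. We write $\Gamma$ for the largest absolute value of an entry.

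**2.2. Lemma.** *There is a trade with nonzero entries $\pm1$, having three pairwise disjoint distinguished blocks, one positive and two negative, such that:*

(1) *each $t$-set of the shadow lies in exactly one positive and one negative block;*

(2) *the graph which joins two blocks when they share a $t$-set is connected, and remains so when any of the distinguished blocks are deleted.*

**Proof.** Let $u$ range over the $K$-tuples of residues modulo $30K$, with coordinates indexed by the $t$-subsets of $[k]$. For $i\in[k]$, let $u^i$ be the restriction of $u$ to those $t$-subsets which omit $i$. Put
$$B_u=\{(i,u^i):i\in[k]\}.$$
Give $B_u$ the entry $1$ if the coordinates of $u$ sum to $0$, and $-1$ if they sum to $1$.

For a $t$-subset $J$ of $[k]$, the points $(i,u^i)$ with $i\in J$ determine every coordinate of $u$ except $u_J$, and do not depend on $u_J$. This proves (1). It also shows that the neighbours of a positive $u$ are the tuples $u+e_J$, where $e_J$ is a unit tuple. Differences of unit tuples generate all tuples of sum $0$, so the graph is connected.

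Let $z=(1,\dots,1,1-K)$ and $e=(1,0,\dots,0)$, and distinguish $0$, $5z+e$ and $10z+e$. Any two of these are at cyclic distance at least 5 in every coordinate. Thus their blocks are disjoint, and are at distance at least 5 in the graph. Two neighbours $u+e_J$ and $u+e_{J'}$ of a positive $u$ are joined by the path
$$u+e_J,\quad u+e_J-e_{J''},\quad u+e_J+e_{J'}-e_{J''},\quad u+e_{J'}-e_{J''},\quad u+e_{J'},$$
where $J''$ is a third coordinate; here we use $K\ge3$. The path avoids $u$ and stays within distance 3 of it. For negative $u$, reverse the signs. These detours prove (2). ∎

A copy of this trade is a *link*. Its positive distinguished block is the *inlet*, and the negative ones are the *outlets*. For triple systems a link is the difference of the two Latin squares $u_1+u_2+u_3=0$ and $u_1+u_2+u_3=1$.

**2.3. Definition.** A *network* consists of *pieces*, each a link or a copy of a given multiplier $\mu$, and each carrying a positive integral weight. Certain links are called *holders*. We start with one holder of weight 1. New pieces are placed on new points, except that certain blocks are identified by arbitrary bijections. An identified block is a *joint*.

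To *read* a holder $\ell$, adjoin two links $\ell',\ell''$ with the same weight as $\ell$. Identify an unused outlet of $\ell$ with the inlet of $\ell'$, and an outlet of $\ell'$ with the inlet of $\ell''$. The link $\ell'$ replaces $\ell$ as a holder, and $\ell''$ is called a *feeder*. A network grows by two operations.

*Addition.* Perform two readings in succession; the second may read the holder created by the first. Identify one outlet of each feeder with the inlet of a new holder, whose weight is the sum of their weights.

*Multiplication.* Read a holder of weight $sa$, where $s$ is an integer, and adjoin a copy of $\mu$ of weight $s$. Identify $P$ with an outlet of the feeder, and $Q$ with an outlet of a new holder of weight $sb$.

The *trade of the network* is the weighted sum of its pieces.

A holder always has an unused outlet. An addition creates five links and a multiplication creates three. Distinct joints are disjoint, except possibly $P$ and $Q$ in one copy of $\mu$. Since a feeder serves in only one operation and is never read, we also have:

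(N1) A point lies in at most three links. The points which a link shares with any one other piece lie in a single joint of that link.

(N2) Each copy of $\mu$ is disjoint from the other copies and from all joints but its own two.

(N3) Links meeting different copies of $\mu$ are distinct and disjoint.

**2.4. Lemma.** *The trade $\tau$ of a network is minimal and clean.*

**Proof.** The weights were chosen to make $\tau$ vanish at the joints. Every other block of a piece belongs to that piece alone, and so lies in $\operatorname{supp}\tau$.

A $t$-set of the shadow which lies in no joint belongs to one piece, and hence to one negative block. Now take a $t$-set in a joint. In a link attached there by an outlet, the negative block containing it is that outlet, which has cancelled. Just one other piece contains it, either a link attached by its inlet or a copy of $\mu$, and this piece supplies one negative block. So $\tau$ is clean.

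Let $\sigma$ be a trade supported in $\operatorname{supp}\tau$. A $t$-set of a link which lies in no joint is in exactly two blocks of $\operatorname{supp}\tau$, and $\sigma$ has opposite values on them. By Lemma 2.2 (2), $\sigma$ agrees with a multiple of that link on all of its blocks other than joints. Subtract these multiples of the links from $\sigma$. What remains is a trade supported on the joints and the copies of $\mu$. It vanishes on each joint outside the copies, since that joint is disjoint from the other remaining blocks. By (N2) and the minimality of $\mu$, it is a multiple of $\mu$ on each copy.

Thus $\sigma$ is a combination of the pieces. Since $\sigma$ vanishes at the joints, its coefficients obey the same rules as the weights, and are determined by the coefficient of the first link. Hence $\sigma$ is a multiple of $\tau$. Finally, the first link gives $\tau$ an entry 1. ∎

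**2.5. Corollary.** *Multipliers exist.*

**Proof.** The network for $1+1$ uses only links, and its trade has entries 1 and 2. ∎

**2.6. Proposition.** *For every multiplier $\mu$ and positive integer $\lambda$, there is a network whose trade has least entry $-\lambda$, and which has $j\le\log\lambda/\log\rho$ copies of $\mu$ and at most $8j+10\Gamma$ links.*

**Proof.** By repeated addition, create holders of weights $1,2,\dots,\min(\lambda,\Gamma)$. If $\lambda\le\Gamma$ we are done. Otherwise put $y_0=\lfloor\lambda/\Gamma\rfloor$ and, as long as $y_i\ge b$, write
$$y_i=s_ib+r_i,\qquad 0\le r_i<b,\qquad y_{i+1}=s_ia.$$
Since $1\le y_{i+1}\le y_i/\rho$, this stops at some $y_j<b\le\Gamma$ with $j\le\log\lambda/\log\rho$.

We have a holder of weight $y_j$. One multiplication and at most one addition lead from $y_{i+1}$ to $y_i$. At most $\Gamma$ further additions lead from $y_0$ to $\lambda$. This gives the bound on the number of links.

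All links have weight at most $\lambda$, and the last has weight $\lambda$. The entries arising from a copy of $\mu$ are at most $s_i\Gamma\le y_0\Gamma\le\lambda$ in absolute value. ∎

## 3. Indecomposable designs of every index

A *$t$-graph* is a family of $t$-sets. The *degree* of a set $S$ is the number of members containing $S$. A *clique* is a block all of whose $t$-subsets are members.

**3.1. Definition.** A $t$-graph $G$ on $[v]$ is *$(c,h,\eta)$-typical* if, for any $j\le h$ distinct $(t-1)$-sets $S_1,\dots,S_j$, the number of points $z$ with all $S_i\cup\{z\}\in G$ is $(1\pm c)\eta^jv$.

We quote two results of Glock, Kühn, Lo and Osthus [6, Section 1]. The existence of clique decompositions of typical $t$-graphs was first proved by Keevash [11].

**3.2. Theorem.** *Let $0<\eta\le1$.*

(1) *For each nonempty $t$-graph $F$ there are $c>0$, $h$ and $C_F$ such that, for large $v$, every $(c,h,\eta)$-typical $t$-graph contains copies of $F$, no two sharing a $t$-set, which leave at most $C_F$ of its members uncovered through each $(t-1)$-set.*

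(2) *There are $c>0$ and $h$ such that the following holds for large $v$. Let $G$ be $(c,h,\eta)$-typical and let $1\le\lambda\le k!$. Suppose that $\binom{k-i}{t-i}$ divides $\lambda$ times the degree of every $i$-set, for $0\le i<t$. Then some family of cliques covers each member of $G$ exactly $\lambda$ times.*

It will matter in Section 4 that the constant $C$ in the next lemma is independent of the multiplier.

**3.3. Lemma.** *Given $0<\eta<\frac12$, $c>0$ and $h\geq1$, there is a constant $C$ with the following property. Let $\mu$ be a multiplier, let $v$ be sufficiently large, and let*
$$1\le\lambda\le\rho^{(1-2\eta)N/(f+C)}.$$
*Then on $[v]$ there are a minimal trade $\tau$ with least entry $-\lambda$, and a packing $\mathcal P$ containing its negative blocks, such that the $t$-sets not covered by $\mathcal P$ form a $(c,h,\eta)$-typical $t$-graph.*

**Proof.** Let $\nu$ bound both the number of points of a link and the size of its shadow. Choose $0<\delta<1$ and an integer $r$ with
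$$6\nu2^tt\delta\le\tfrac14\eta^{3\nu},\qquad 5h\delta\le c\eta^h,\qquad r\ge9\nu\delta^{-t}.$$
Start with the negative blocks of $\mu$. For each $(t-1)$-subset $S$ of $P$ or of $Q$, add $r$ blocks, each consisting of $S$ and new points. The result is a packing. Its shadow $F$ contains that of $\mu$, and $r\le|F|\le f+C$, where $C=2^{k+1}rK$.

Let $G$ contain each $t$-subset of $[v]$ independently with probability $\eta$. By Chernoff's bound we may fix an outcome in which $|G|=(\eta+o(1))N$, the $t$-graph $G$ is both $(c/2,h,\eta)$-typical and $(\frac12,3\nu,\eta)$-typical, and its complement satisfies the hypothesis of Theorem 3.2 (1) for $F$, with density $1-\eta$. That theorem places at least $(1-2\eta)N/(f+C)$ copies of $F$ in the complement.

Take the network of Proposition 2.6. We define a map $\varphi$ from its points to $[v]$. First embed its copies of $\mu$ in distinct copies of $F$; there are enough of these.

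Call a $t$-set in the shadow of a link *new* if it is not contained in a copy of $\mu$. By (N3), each new $t$-set has a point not yet mapped. Call two points *close* if they lie in one link or in two intersecting links. A point is close to $O(1)$ others. By (N3), close points mapped so far have distinct images.

For $S\subseteq[v]$ with $|S|\le t$, let $d(S)$ count the new $t$-sets whose mapped points have an image containing $S$. We shall maintain
$$d(S)\le2(\delta v)^{t-|S|}\ \text{ if }|S|<t,\qquad d(S)\le1\ \text{ if }|S|=t.\tag{$*$}$$
This holds at the start. Indeed, $d(\emptyset)\le\nu(8v^t/r+10\Gamma)\le(\delta v)^t$, and $d(S)=0$ when $|S|=t$. Suppose $0<|S|<t$. A copy of $F$ whose $P$ or $Q$ contains $S$ uses at least $r$ of the $t$-sets through $S$. There are therefore at most $v^{t-|S|}/r$ such copies, and each contributes at most $2\nu$ to $d(S)$.

Call $S$ *full* if $d(S)\ge(\delta v)^{t-|S|}$. Take the unmapped points $x$ one at a time, and choose $z=\varphi(x)$ so that:

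(a) $z$ is not the image of a point close to $x$;

(b) each new $t$-set whose last unmapped point is $x$ is sent to a member of $G$;

(c) $S\cup\{z\}$ is not full whenever $S$ lies in the image of the mapped points of a new $t$-set through $x$.

At most $3\nu$ new $t$-sets contain $x$, so at least $\frac12\eta^{3\nu}v$ points satisfy (b). Condition (a) excludes $O(1)$ points. In (c) there are at most $3\nu2^t$ sets $S$, and for each of them
$$\sum_{z\notin S}d(S\cup\{z\})\le t\,d(S).$$
By $(*)$, each $S$ excludes at most $2t\delta v$ further points. Hence a choice exists.

By (c), this step increases $d$ only on sets which were not full. The increase is at most $3\nu$. On a $t$-set it is at most 1, because any two points of the new $t$-sets through $x$ are close. So $(*)$ persists for large $v$.

In the end $\varphi$ is injective on each block, and sends distinct $t$-sets of the shadow to distinct $t$-sets. It therefore preserves the incidence matrix between the shadow and the support. The image $\tau$ of the trade of the network is thus minimal and clean, with least entry $-\lambda$.

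Let $\mathcal P$ consist of the packings defining all the copies of $F$, used or not, together with the negative blocks of $\tau$ that come from links. Since $\tau$ is clean, the latter contain only images of new $t$-sets, which lie in $G$. So $\mathcal P$ is a packing. The uncovered $t$-graph differs from $G$ in at most $2\delta v+C_F$ members through each $(t-1)$-set. By the choice of $\delta$, it is $(c,h,\eta)$-typical. ∎

**3.4. Lemma.** *If the negative blocks of a minimal trade $\tau$ lie in a packing $\mathcal P$, then every trade supported in $\mathcal P\cup\operatorname{supp}\tau$ is a multiple of $\tau$.*

**Proof.** The negative blocks cover the shadow of $\tau$. Any other block of $\mathcal P$ therefore shares no $t$-set with the rest of $\mathcal P\cup\operatorname{supp}\tau$, and the trade vanishes on it. ∎

**3.5. Proposition.** *For $0<\eta<\frac12$ there is $C=C(t,k,\eta)$ such that, for every multiplier $\mu$, statements (1)–(3) of Theorem 1.5 hold with*
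$$\gamma=\frac{(1-2\eta)\log\rho}{f+C}.$$

**Proof.** Take $c,h$ from Theorem 3.2 (2); we may assume $c<1$ and $h\ge2^k$. Let $\lambda\le e^{\gamma N}$ be admissible. Lemma 3.3, applied with $c/2$, gives $\tau$, $\mathcal P$ and an uncovered $t$-graph $E$.

The degree of an $i$-set in $E$ is congruent to $\binom{v-i}{t-i}$ modulo $\binom{k-i}{t-i}$. So $E$ can be covered exactly $\lambda_0$ times by its cliques, and hence exactly $\lambda$ times. Let $z$ be *any* nonnegative integral vector on the cliques of $E$ with $\partial z=\lambda$ on $E$. Then
$$x=\lambda\mathcal P+\tau+z$$
is a design of index $\lambda$. It vanishes on a block $B^*\in\mathcal P$ with $\tau(B^*)=-\lambda$.

(1) Let $x'\le x$ be a design of index $\lambda'$, and let $x''$ be its restriction to $\mathcal P\cup\operatorname{supp}\tau$. Then $x''-\lambda'\mathcal P$ is a trade. By Lemma 3.4 it equals $s\tau$, and $s$ is an integer because $\tau$ has coprime entries. Evaluating at $B^*$ gives $\lambda'=s\lambda$. Thus $x'$ is $0$ or $x$.

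(2) If $\lambda_0=1$, we may choose $z$ so that $x=\lambda\mathcal S+\tau$ for a Steiner system $\mathcal S\supseteq\mathcal P$. Let $x'\in V$ have index $\lambda'$ and be supported in $\operatorname{supp}x$. By Lemma 3.4, $x'-\lambda'\mathcal S=s\tau$ for a rational $s$. Again $\lambda'=s\lambda$, so $x'=sx$. The entries of $x$ are coprime by (1).

(3) Take the largest admissible $\lambda\le e^{\gamma N}$. We count the choices of $z$. Choosing points one at a time and using typicality, we see that $E$ has $n'=\Omega(v^k)$ cliques. Deleting the $t$-subsets of one clique leaves a $(c,h,\eta)$-typical $t$-graph which still satisfies the divisibility conditions. Each clique therefore occurs in some exact $\lambda_0$-fold cover of $E$. By adding $\lambda/\lambda_0$ such covers, we obtain a choice $z_0$ whose entry on every clique is at least $q=\lfloor\lambda/(\lambda_0n')\rfloor$.

There are $(q+1)^{n'}$ vectors on the cliques with entries in $\{0,\dots,q\}$, and they have at most $(n'q+1)^N$ images under $\partial$. So at least $(q+1)^{n'-N}(n')^{-N}$ of them have the same image. Subtract a fixed one of these from each, and add $z_0$. This gives distinct choices of $z$. Since $\log q=\gamma N-O(\log v)$, we get $\log|I_0|=\Omega(v^{t+k})$. Proposition 1.4 supplies the upper bound. ∎

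Together with Corollary 2.5, this proves all of Theorem 1.5 except its last sentence.

**3.6. Corollary.** *As $\lambda\to\infty$, the least number of points carrying an indecomposable design of index $\lambda$ is $\Theta((\log\lambda)^{1/t})$. The same is true for minimal designs.*

**Proof.** Combine Proposition 1.4 with Theorem 1.5 (2) for $v\equiv k\pmod{k!}$. ∎

Fixing the index in advance does not remove the large test vectors.

**3.7. Corollary.** *Let $v$ be large, $\lambda_0=1$ and $1\le\lambda\le e^{\gamma N}$. In the program whose feasible integral points are the designs of index $\lambda$, there is a point at which every integral test set contains a vector with an entry $-\lambda$.*

**Proof.** Take the point $\lambda\mathcal S$ above. Since $\lambda\mathcal S+\tau$ is feasible, $\tau$ is a sum of nonzero test vectors. These are integral trades which are nonnegative outside $\mathcal S$, so they are supported in $\mathcal S\cup\operatorname{supp}\tau$. By Lemma 3.4 they are integral multiples of $\tau$. The multiples are positive, since the positive blocks of $\tau$ lie outside $\mathcal S$. Hence $\tau$ itself is a test vector. ∎

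## 4. Multipliers of nearly optimal ratio

It remains to make $(\log\rho)/f$ large. We start from a theorem of Alon and Vũ [2]: *for every $m$ there is an invertible $m\times m$ zero-one matrix whose inverse has an entry of absolute value at least $m^{(1/2-o(1))m}$.*

For a function $\phi$ on points, write $\phi(X)$ for its sum over $X$.

**4.1. Lemma.** *There are subsets $X_0,\dots,X_m$ of an $(m+1)$-set $Y$ and rationals $\kappa_0,\dots,\kappa_m\ge0$, with $\kappa_0=1$ and $\omega:=\kappa_1\ge m^{(1/2-o(1))m}$, such that:*

(1) *$\sum_j\kappa_j1_{X_j}$ is constant on $Y$;*

(2) *if rationals $c_j$ satisfy $\sum_j\kappa_jc_j=0$, then some $\phi$ has $\phi(Y)=0$ and $\phi(X_j)=c_j$ for all $j$.*

**Proof.** Permute the matrix so that the large entry of its inverse is in position $(1,1)$. Let $X_1,\dots,X_m\subseteq[m]$ be its columns, let $X_0=\{1\}$, and let $Y=[m+1]$. Modulo constant functions on $Y$, the $m+1$ indicators satisfy exactly one linear relation up to scale. When the coefficient of $X_0$ is 1, that of $X_1$ is the negative of the large entry. Replace each set having a negative coefficient by its complement in $Y$; this reverses the sign of that coefficient. We obtain (1), and (2) holds because there is no other relation. ∎

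**4.2. Lemma.** *For each $t$-set $T$ there is a vector $\alpha_T$, on $T$ and $O(1)$ new points, whose negative blocks form a packing and for which $\partial\alpha_T$ is $-1$ at $T$ and $0$ elsewhere.*

**Proof.** By Theorem 3.2 (2) there is a Steiner system $\mathcal S$ on some fixed number of points, at least $k+t$. Take these points to include $T$. On so many points $\partial$ is onto over the rationals [7], so some $z$ has the required image. Let $u$ be the positive constant vector of index 1. For large $s$, the vector $z+s(u-\mathcal S)$ has the same image and is positive outside $\mathcal S$. ∎

**4.3. Proposition.** *Given $t$ and $\varepsilon>0$, for every sufficiently large $k$ there is a sequence of multipliers with $\rho\to\infty$ and $\log\rho\ge(1-\varepsilon)\frac t2(\log k)f$.*

**Proof.** Put $m=\lfloor k/(2t)\rfloor-1$ and $w=\lfloor k/\log k\rfloor$, and let $p>k$ be prime. We shall let $p\to\infty$ with $k$ fixed.

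*The points.* We work on $[k]\times\mathbf F_p$ and call the first coordinate of a point its *level*. A $t$-set is *transversal* if its points belong to this set and have distinct levels. The *base blocks* are the graphs over $[k]$ of the polynomials of degree less than $t$. Each of the $Kp^t$ transversal $t$-sets lies in exactly one base block.

On each level above $w$, choose $\lfloor p/(m+1)\rfloor$ disjoint *groups* of $m+1$ points, and identify each with $Y$. A *box* consists of $t$ groups on distinct levels, taken in order of level. Its *cells* are the transversal $t$-sets in their union, identified with $Y^t$. For $j\in\{0,\dots,m\}^t$, let $X(j)$ be the union of the sets $X_{j_i}$, the $i$th being taken in the $i$th group.

A *gear* is specified by a box, a direction $s\in[t]$, and indices $j_i\in\{2,\dots,m\}$ for $i\ne s$. Its sets are the $X(j)$ with $j_s=0,\dots,m$. The one with $j_s=0$ is its *input* and the one with $j_s=1$ is its *output*; these two belong to no other gear. Number the gears $0,\dots,L-1$, where
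$$L=\binom{k-w}t\left\lfloor\frac p{m+1}\right\rfloor^t t(m-1)^{t-1}\le\frac{tKp^t}{m+1}.$$

Sort the $(t+1)$-subsets of $[w]$ by their sums modulo $w$, and let $\mathcal U$ be a largest class. No two of its members share $t$ elements, and $|\mathcal U|\ge\binom w{t+1}/w$. Set aside one member $U_0$. A *coupler* is the part of a base block lying over a member of $\mathcal U$ other than $U_0$. No two couplers share a $t$-set.

There are $(|\mathcal U|-1)p^t$ couplers. For large $k$ this exceeds $L$, since $|\mathcal U|$ has order at least $(k/\log k)^t$ while $K/(m+1)$ has order $k^{t-1}$. Choose distinct couplers $C_1,\dots,C_{L-1}$ and two distinct $t$-subsets $T_i,T_i'$ of each $C_i$. Enlarge the output of gear $i-1$ by the points of $T_i$, and the input of gear $i$ by the points of $T_i'$.

*The weights.* We assign nonnegative weights to sets of fewer than $k$ points, adding the weights when a set occurs repeatedly. The *load* of a $t$-set is the total weight of the sets containing it. Let $\theta$ be a large rational.

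(a) Gear $i$ gives weight $\omega^i\kappa_{j_s}$ to each of its sets $X(j)$, enlarged where applicable.

(b) A *line* of a box consists of one whole group and one point from each other group. By Lemma 4.1 (1), the loads which (a) places on the cells equal those produced by certain weights $c_\ell$ on the lines $\ell$. Give each line the weight $\theta/t-c_\ell$. A cell lies in $t$ lines, so its load is now $\theta$.

(c) Give $C_i$ the weight $\theta-\omega^i$. The loads of $T_i$ and $T_i'$ are now $\theta$.

(d) Give weight $\theta$ to the graph over $U_0$ of each monic polynomial of degree $t$. Every transversal $t$-set over $U_0$ lies in exactly one such graph, and has load $\theta$.

(e) The only transversal $t$-subsets of a line are cells. So any transversal $t$-set not treated above either lies in some $C_i$ and has load $\theta-\omega^i$, or has a load independent of $\theta$. For large $\theta$ its load is less than $\theta$. Give the $t$-set itself the missing weight.

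*The trade.* Complete each weighted set to a block with points from one fixed set $Z$ of $k$ new points. Give every base block the entry $-\theta$. The image of the resulting vector under $\partial$ vanishes on transversal $t$-sets. Any other $t$-set $T$ of its shadow meets $Z$ or has two points in one group, so there are $O(p^{t-1})$ of them. The image is positive at such a $T$, and we cancel it with a positive multiple of $\alpha_T$, using different new points for each $T$.

This gives a trade $\tau$. It is clean, since the base blocks form a packing and no $\alpha_T$ has a transversal $t$-set in its shadow. The shadow of $\tau$ has at most $Kp^t+O(p^{t-1})$ members.

*The ratio.* Let $P_i$ and $Q_i$ be the blocks arising from the input and output of gear $i$. Let $\sigma$ be any trade supported in $\operatorname{supp}\tau$. We show that $\sigma(Q_{L-1})=\omega^L\sigma(P_0)$.

First, $\sigma$ is constant on the base blocks. A transversal $t$-set over $U_0$ lies in just two blocks of $\operatorname{supp}\tau$, a base block and a block from (d), and their values are opposite. Put $\pi_i(\xi)=\prod_{u\in U_0\setminus\{i\}}(\xi-u)$ for $i\in U_0$. Passing through the monic polynomial $g+\pi_i$, we see that the base blocks of $g$ and $g+\pi_i-\pi_{i'}$ have equal values. The $\pi_i$ are monic and form a basis of the polynomials of degree at most $t$, so their differences span those of degree less than $t$. Since $p$ is prime, they also generate them additively. Constancy follows.

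Next, subtracting the equations $\partial\sigma(T_i)=0$ and $\partial\sigma(T_i')=0$ gives $\sigma(Q_{i-1})=\sigma(P_i)$.

Finally, consider gear number $r$, with direction $s$ and indices $j_i$. By Lemma 4.1 (2), there are functions $\phi_1,\dots,\phi_t$, each of sum zero on $Y$, with
$$\phi_s(X_1)=1,\quad\phi_s(X_0)=-\omega;\qquad\phi_i(X_{j_i})=1,\quad\phi_i(X_0)=-\kappa_{j_i}\quad(i\ne s),$$
and with sum zero on the remaining sets of that lemma. Multiply the equation $\partial\sigma=0$ at the cell $(y_1,\dots,y_t)$ by $\prod_i\phi_i(y_i)$, and add over the box.

The base blocks contribute the same amount to each cell, and so drop out. The lines drop out because $\phi_i(Y)=0$. The only other blocks containing cells of the box arise from the sets $X(j')$ of its gears, and such a block receives the coefficient $\prod_i\phi_i(X_{j_i'})$. This is zero unless $j_s'\in\{0,1\}$. In that case all the other $j_i'$ are at least 2, and the coefficient is zero unless they equal the $j_i$. What remains is $\sigma(Q_r)-\omega\sigma(P_r)=0$. The claim follows.

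By [8, Theorem 3.12], applied to the space of trades, there is a minimal trade $\mu$ with $\mu(P_0)>0$ whose nonzero entries agree in sign with those of $\tau$. It is clean. Hence it is a multiplier with $\rho=\omega^L$ and $f\le Kp^t+O(p^{t-1})$. Therefore
$$\liminf_{p\to\infty}\frac{\log\rho}f\ \ge\ \frac{\binom{k-w}t}{K}\cdot\frac{t(m-1)^{t-1}}{(m+1)^t}\cdot\log\omega .$$
As $k\to\infty$ with $t$ fixed, the right side is at least $(1-o(1))\frac t2\log k$. ∎

We can now finish the proof of Theorem 1.5. Fix a small $\eta$ and a large $k$, and insert these multipliers in Proposition 3.5. The constant $C$ stays fixed while $\rho\to\infty$, so any $\gamma<(1-2\eta)(1-\varepsilon)\frac t2\log k$ is allowed. Since $t\log k\ge\log K$, the last sentence of the theorem follows.

## 5. Conclusions and comments

For network flows, $I=M$. For designs, $\log|I|$ exceeds $\log|M|$ by a factor of order at least $v^k/\log v$. In our example of triple systems, $I$ has $\exp\Theta(v^5)$ members, $M$ has $\exp O(v^2\log v)$, and the largest index of an indecomposable design is $\exp\Theta(v^2)$. Proposition 1.3 and Corollary 3.7 show that the large vectors cannot be avoided by choosing other test sets. They are forced by nonnegativity: as a group, the integral trades are generated by trades with entries $0,\pm1$ [9].

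We turn to earlier work. The case $t=1$ with blocks of arbitrary size is the maximum depth problem cited in [8]. Alon and Vũ [2], building on Håstad [10], showed that its answer is $v^{(1/2+o(1))v}$. For unrestricted zero-one matrices of infinitely many orders, coprime maximal minors still closer to Hadamard's bound are constructed in [14]. The case $t=1$ with fixed block size was studied by Alon and Berman [1] and by Füredi [5], who gave an exponential lower bound. For $t=1$, then, our contribution is the occurrence of every index, the count and the constant for large $k$. For $t=1$ and $k=2$ the index is at most 2, which explains our assumption $k\ge3$.

Indecomposable triple systems go back to Kramer [12], and their existence for every index is the theorem of [3]. We know of no earlier lower bound $\exp\Omega(v^t)$ on the index for any $t\ge2$.

Several ideas above are borrowed. The plan of encoding an integer in a complex of bounded degree, and then identifying vertices until only $O((\log\lambda)^{1/t})$ remain, is due to Newman [13], who used it to prescribe torsion in homology. Our problem also asks for a nonnegative vector covering every $t$-set equally often. For the sharp constant, nearly all $t$-sets must moreover take part in the arithmetic. Gluing small trades along blocks is a device from the existence theory of designs [11], and simulating arithmetic by marginal sums is familiar from De Loera and Onn [4].

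Two questions remain open. For fixed $t$ and $k$, we have not shown that the logarithm of the largest index, divided by $N$, has a limit; for triple systems we know only that it eventually lies between a positive constant and $\frac12\log3+o(1)$. Our proof also needs $v$ to be very large compared with $k$, and it would be interesting to know whether Hadamard's exponent remains correct when $k$ grows like a power of $v$.
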